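# Network Information Criterion at a Finite Learning Rate—Evaluating the Generalization Error of Resampling Learning to All Orders

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Network Information Criterion (NIC) rests on a first-order relation between the training error and the generalization error, derived near a nondegenerate optimum. This paper gives the complete asymptotic expansion of that relation for stochastic gradient learning with a fixed learning coefficient. The loss may be nonconvex, its Hessian may be singular, and no noise is added to the learning rule. The main assumption is that learning from fresh examples converges in distribution exponentially fast. If the limit does not depend on the initial value, the expansion is uniform in the learning time, and a criterion computed from one training run is unbiased to all orders. For a class of regularized networks the assumption is verified, and the bias of the criterion is exponentially small. In a regular setting, the trace formula of the NIC is recovered with a corrected remainder.**

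## I. Introduction

A neural network is usually trained by showing it the same examples many times. Its error on those examples is then a biased measure of its error on new ones, and the bias must be removed before networks of different sizes can be compared. Extending Akaike's criterion [2], Murata, Yoshizawa and Amari [1, Theorem 1] gave the relation

$$\langle D(q,\tilde\theta)\rangle=\langle D(q^*,\tilde\theta)\rangle+\frac1t\operatorname{tr}(GQ^{-1})+O(t^{-3/2}).\tag{1}$$

Here $D(q,\cdot)$ and $D(q^*,\cdot)$ are the generalization and training errors, and $t$ is the number of examples. The parameter $\tilde\theta$ is the result of prolonged learning with a constant coefficient $\varepsilon$. The matrices $G$ and $Q$ are the covariance of the gradient and the expected Hessian at the optimum.

The derivation of (1) replaces the loss by a nondegenerate quadratic form. When $\varepsilon$ is fixed, however, the parameter generally keeps moving. It may visit several minima, and the Hessian may be singular there. Later information criteria treat smooth statistical functionals [4] and Bayesian learning [5]. For stochastic gradient learning itself, the general theory supplies upper bounds on the bias [7]–[11], whereas a criterion needs its value.

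The present paper determines this value to every order in $1/t$. The leading coefficient is the total advantage that one presentation gives an example over unseen ones, summed over all later steps. We also show that the bias is carried, to all orders, by the examples presented most recently. Leaving these out of the training error removes it, although the remaining examples may have been learned any number of times.

Section II defines the learning rule, states the assumptions, and verifies them for a class of networks. Section III studies the effect of reusing a finite training set. Section IV gives the expansion and the criterion, and explains when (1) is correct. Section V compares the results with earlier work. Proofs are collected in the Appendix.

## II. Learning from Reused and Fresh Examples

Let $z=(\mathbf x,\mathbf y)$ be an example drawn from a distribution $q$. The parameter $\theta$ ranges over a compact convex set $\Theta\subset\mathbf R^m$ with nonempty interior. The loss $d(z,\theta)$, which may contain a regularization term, is measurable in $z$ and differentiable in $\theta$. We assume throughout that $|d|$, $|\nabla d|$ and the Lipschitz constant of $\nabla d$ are bounded on $\Theta$ by a function $L(z)\ge1$ with finite moments of all orders. The model need not be faithful.

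A training set consists of independent examples $z_1,\dots,z_t$, with empirical distribution $q^*$. Writing $E_z$ for the average over $q$, we put

$$D(q,\theta)=E_z\,d(z,\theta),\qquad D(q^*,\theta)=\frac1t\sum_{i=1}^t d(z_i,\theta),\qquad e_z(\theta)=D(q,\theta)-d(z,\theta).$$

Thus $E_ze_z=0$. The brackets $\langle\cdot\rangle$ denote the average over all sources of randomness.

*Definition 1:* Fix $\varepsilon>0$, and let $F_z(\theta)$ be the point of $\Theta$ nearest to $\theta-\varepsilon\nabla d(z,\theta)$. *Resampling learning* and *on-line learning* are given respectively by

$$\theta_n=F_{z_{I_n}}(\theta_{n-1}),\qquad \vartheta_n=F_{\zeta_n}(\vartheta_{n-1}).\tag{2}$$

The indices $I_n$ are uniform on $\{1,\dots,t\}$, and the examples $\zeta_n$ are drawn from $q$. Each draw is independent of everything before it.

The first rule is that of [1], confined to $\Theta$. The second is used only in the analysis. For a function $g$ on $\Theta$, define

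$$T_zg=g\circ F_z,\qquad Pg=E_zT_zg,\qquad \Delta_z=T_z-P.$$

We write $\|g\|$ for the supremum norm, $[g]_a$ for the Hölder constant of exponent $a\in(0,1]$, and

$$\|g\|_a=\|g\|+[g]_a,\qquad \operatorname{osc}g=\sup g-\inf g.$$

*Definition 2:* On-line learning *settles* if there are a Markov kernel $\Pi$ and constants $C_0$ and $\rho\in(0,1)$ such that, for every Lipschitz $g$ and every $k\ge0$,

$$\|P^kg-\Pi g\|\le C_0\rho^k[g]_1.\tag{3}$$

It *mixes* if, in addition, $\Pi(\theta,\cdot)$ is a distribution $\pi$ independent of $\theta$. It *mixes in total variation* if $\|P^kg-\pi g\|\le C_0\rho^k\|g\|$ for every bounded measurable $g$.

Each of these conditions implies the preceding one. None of them requires nearby trajectories to approach each other, and none refers to a training set. The first allows the limit to depend on the initial value. The next lemma verifies the strongest one for networks with a quadratic regularization term.

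*Lemma 1:* Let $\mathbf x$ be bounded and $y=f_0(\mathbf x)+\xi$, where $f_0$ is bounded and measurable and $\xi$ is independent Gaussian noise of positive variance. Let the network function $f(\mathbf x,\theta)$ be twice continuously differentiable, and let

$$d(z,\theta)=\tfrac12\bigl(y-f(\mathbf x,\theta)\bigr)^2+\tfrac\lambda2|\theta-\theta_c|^2,\qquad 0<\varepsilon\lambda<1,$$

where $\theta_c$ is interior to $\Theta$. If $E[\nabla f(\mathbf x,\theta_c)\nabla f(\mathbf x,\theta_c)^T]$ is nonsingular, then on-line learning mixes in total variation. Moreover, $L$ can be chosen so that $E_ze^{\delta L(z)}<\infty$ for some $\delta>0$.

See Appendix A for the proof. Nonsingularity is required only at the point $\theta_c$, which the designer chooses. For a three-layer logistic perceptron whose input has a density, it holds whenever the network $\theta_c$ is irreducible, by Fukumizu's theorem [14] and analyticity in $\mathbf x$. The minima of $D(q,\cdot)$ may be numerous or degenerate.

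Below, $C$ and $c$ denote positive constants independent of the sample size, the numbers of steps and the initial value. They may depend on the learning problem and, except in Theorem 3, on $\varepsilon$.

## III. Asymptotic Effect of Resampling

Presenting $w_1,\dots,w_n$ in this order transforms a function $g$ of the final parameter into the function $T_{w_1}\cdots T_{w_n}g$ of the initial one. We expand this product around $P^n$. For a vector $k=(k_0,\dots,k_j)$ of nonnegative integers with sum $|k|$, put

$$H_k(v_1,\dots,v_j)=P^{k_j}\Delta_{v_j}P^{k_{j-1}}\cdots\Delta_{v_1}P^{k_0}.$$

Fix $R\ge1$. Substitute $T_w=P+\Delta_w$ successively from the right, and stop expanding a term once it contains $R$ factors $\Delta$. This gives the identity

$$T_{w_1}\cdots T_{w_n}=\sum_{j=0}^{R-1}\ \sum_{\substack{k=(k_0,\dots,k_j)\\|k|=n-j}}H_k\ +\sum_{\substack{k=(k_0,\dots,k_{R-1})\\|k|\le n-R}}T_{w_1}\cdots T_{w_{n-R-|k|}}H_{(k,0)}.\tag{4}$$

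Each $\Delta$ takes as its argument the example at the position it occupies. We call the last sum the remainder.

Put $N_k=P^k-\Pi$ for integers $k\ge0$. Let $H_k^\circ$ be obtained from $H_k$ by replacing every $P^{k_i}$ by $N_{k_i}$. Let $H_k^l$ be obtained in the same way, except that $P^{k_l}$ is replaced by $\Pi$.

*Lemma 2:* Suppose that on-line learning settles. After a $q$-null set of examples is discarded,

$$H_kg=H_k^\circ g+\sum_{l=0}^jH_k^lg\tag{5}$$

for every Lipschitz $g$. For each $R$ there are $a\in(0,1]$, $\kappa<1$ and $C$ such that, for $j\le R$,

$$\|H_k^\circ g\|_a\le C\kappa^{|k|}\|g\|_1\prod_iL(v_i),\qquad \|H_k^lg\|_a\le C\kappa^{|k|-k_l}\|g\|_1\prod_iL(v_i).\tag{6}$$

If on-line learning mixes, then $H_k^l=0$ for $l<j$, and $H_k^jg$ is constant on $\Theta$.

The proof is in Appendix B. The Lipschitz constants of these functions may grow exponentially with time. The lemma shows that some Hölder regularity survives at every finite order.

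A kernel $h(v_1,\dots,v_s)$, whose values are continuous functions on $\Theta$, is called *degenerate* if its $q$-average in any one argument is zero. Since $E_z\Delta_z=0$, the kernels in (5) are degenerate. For nonrandom weights $0\le\omega(i)\le2$, consider

$$V=t^{-s}\sum_{i\in\{1,\dots,t\}^s}\omega(i)\,h(z_{i_1},\dots,z_{i_s}).\tag{7}$$

*Lemma 3:* Let $h$ be degenerate.

(a) Suppose that $\|h\|_a\le M\prod_i\ell(v_i)$, where $\ell\ge1$ has all moments finite. Then $\langle\|V\|\rangle\le CMt^{-s/2}$, where $C$ depends only on $s$, $a$, $\Theta$ and the moments of $\ell$.

(b) If also $\omega\equiv1$, then $\langle V(\theta)\rangle=\sum_{s/2\le l\le s-1}c_lt^{-l}$. The $c_l$ are linear in $h$, independent of $t$, and bounded by $CM$. For $s=2$, we have $c_1=E_zh(z,z)(\theta)$.

(c) If $\|h\|\le M$ and $p$ is a positive even integer, then

$$\langle V(\theta)^p\rangle^{1/p}\le2M\left(\frac{esp}{2t}\right)^{s/2}.$$

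These are estimates of a classical kind for von Mises statistics [15]. Appendix C proves them in the form needed here.

We next measure how far $K$ steps of resampling learning erase the initial value. Define

$$\Omega(K,t)=\sup_{g,\omega}\Bigl\langle\operatorname{osc}\Bigl(t^{-K}\sum_{i\in\{1,\dots,t\}^K}\omega(i)\,T_{z_{i_1}}\cdots T_{z_{i_K}}g\Bigr)\Bigr\rangle,\tag{8}$$

where $g$ and $\omega$ are nonrandom, $\|g\|_1\le1$ and $0\le\omega\le2$.

*Lemma 4:* If on-line learning mixes, then for every $A>0$ there are $C,c$ such that

$$\Omega(K,t)\le C(e^{-cK}+t^{-A}).$$

If it mixes in total variation and $E_ze^{\delta L(z)}<\infty$ for some $\delta>0$, then

$$\Omega(K,t)\le Ce^{-c\min(K,t)}.$$

See Appendix D. The oscillation is taken inside the average, so the lemma also controls initial values that depend on the training set.

## IV. Generalization Error and Information Criterion

Start on-line learning at a fixed point $\vartheta_0=\theta_0$, and put

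$$m_n=\sum_{i=1}^n\bigl\langle D(q,\vartheta_n)-d(\zeta_i,\vartheta_n)\bigr\rangle.\tag{9}$$

When on-line learning mixes, we also put

$$m^*=\sum_{k=1}^\infty\bigl\langle D(q,\vartheta_k)-d(\zeta_1,\vartheta_k)\bigr\rangle,\qquad \vartheta_0\sim\pi.\tag{10}$$

The $k$th term of (10) is the advantage that $\zeta_1$ retains over an unseen example at time $k$. Neither quantity involves a training set.

*Theorem 1:* Suppose that on-line learning settles, and fix $\theta_0$. There are coefficients $b_j(n)$, independent of $t$ and convergent as $n\to\infty$, with $b_1(n)=m_n$, such that for every integer $J\ge1$ and every $A>0$,

$$\langle D(q,\theta_n)\rangle=\langle D(q^*,\theta_n)\rangle+\sum_{j=1}^J\frac{b_j(n)}{t^j}+O\bigl(t^{-J-1}+nt^{-A}\bigr)\tag{11}$$

uniformly in $n$, $t$ and $\theta_0$.

If on-line learning mixes, the term $nt^{-A}$ can be omitted. In that case, let $\tilde\theta$ follow any stationary distribution of resampling learning, chosen measurably from the training set. Then

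$$\langle D(q,\tilde\theta)\rangle=\langle D(q^*,\tilde\theta)\rangle+\frac{m^*}{t}+\sum_{j=2}^J\frac{b_j(\infty)}{t^j}+O(t^{-J-1}),\tag{12}$$

and the coefficients do not depend on this choice.

The proof is in Appendix E. The limiting distribution considered in [1] is stationary whenever it exists, because the maps $F_z$ are continuous. Hence (12) applies to it.

The coefficients depend on the unknown $q$, but they need not be estimated one at a time.

*A. Criterion for a Finite Learning Coefficient:* Choose $1\le K\le\min(n,t/2)$, and let $S=\{I_{n-K+1},\dots,I_n\}$ be the set of indices used in the last $K$ steps. Define

$$\mathrm{NIC}_K=D(q^*,\theta_n)+\frac1{t-|S|}\sum_{i\in S}\bigl\{D(q^*,\theta_n)-d(z_i,\theta_n)\bigr\}.\tag{13}$$

This equals the mean loss over the training examples outside $S$. Computing it requires no Hessian, no retraining and no change to the learning procedure.

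*Theorem 2:* Suppose that on-line learning mixes. The initial value may depend on the training set. For every $A>0$ there are $C,c$ such that

$$\bigl|\langle D(q,\theta_n)\rangle-\langle\mathrm{NIC}_K\rangle\bigr|\le C(e^{-cK}+t^{-A}).\tag{14}$$

If on-line learning mixes in total variation and $E_ze^{\delta L(z)}<\infty$ for some $\delta>0$, then

$$\bigl|\langle D(q,\theta_n)\rangle-\langle\mathrm{NIC}_K\rangle\bigr|\le Ce^{-cK}.\tag{15}$$

Both bounds hold for all $n$, $t$ and $1\le K\le\min(n,t/2)$.

See Appendix F. With $K=\lceil\log^2t\rceil$, the bias is smaller than every power of $1/t$, and the correction term in (13) has mean absolute value $O(t^{-1}\log^2t)$. For the networks of Lemma 1, relations (12) and (15) hold without further assumptions, and the choice $K=\lfloor t/2\rfloor$ makes the bias $O(e^{-ct})$.

*B. Reduction to the Trace Formula:* In a regular setting, the first-order relation is also uniform in the learning coefficient.

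*Theorem 3:* Suppose that $d(z,\cdot)$ is five times continuously differentiable, with these derivatives bounded by $L(z)$, and that $\nabla\nabla D(q,\cdot)\ge\lambda_0I$ on $\Theta$ for some $\lambda_0>0$. Suppose also that, for some $\varepsilon_0>0$, we have $\theta-\varepsilon_0\nabla d(z,\theta)\in\Theta$ for all $z$ and all $\theta\in\Theta$. Let $\theta_{\rm opt}$ minimize $D(q,\cdot)$, and put

$$G=\operatorname{Cov}_q[\nabla d(z,\theta_{\rm opt})],\qquad Q=\nabla\nabla D(q,\theta_{\rm opt}).$$

Then, for all sufficiently small $\varepsilon$, on-line learning mixes and

$$\langle D(q,\tilde\theta)\rangle=\langle D(q^*,\tilde\theta)\rangle+\frac{m^*}t+O(t^{-2}),\qquad m^*=\operatorname{tr}(GQ^{-1})+O(\varepsilon),\tag{16}$$

with constants independent of both $\varepsilon$ and $t$.

The proof is in Appendix G. In this setting the remainder in (1) is $O(\varepsilon/t+t^{-2})$, so (1) holds when $\varepsilon=O(t^{-1/2})$.

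## V. Discussion

The term $\varepsilon/t$ cannot be removed. Consider the loss $\frac12(y-\theta x)^2$ on $\Theta=[-1,1]$. Let $x^2$ equal $1$ or $2$ with equal probabilities, and let $y=x\eta$ with an independent random sign $\eta$. Appendix H shows that, for $0<\varepsilon\le1/2$,

$$\operatorname{tr}(GQ^{-1})=\frac53,\qquad m^*=\frac53-\frac{2\varepsilon}{(6-5\varepsilon)^2}.\tag{17}$$

Thus (1), read with $\varepsilon$ fixed, fails even for a linear network with one weight. The same appendix shows that some rate of convergence is needed in Definition 2. It gives an example in which on-line learning converges uniformly to a unique limit and $m^*=0$, while the bias is asymptotic to $1/(2t)$.

For exact minimizers, the trace formula goes back to Takeuchi [3]. Naganuma *et al.* [6] examine its use for deep networks near the kernel regime. Konishi and Kitagawa [4] express the bias through the influence function of an estimator, assuming that the estimator is a sufficiently smooth functional of $q^*$. Formula (10) has this general form. Here, however, the stationary distribution need not even be uniquely determined by $q^*$, and the expansion has to be proved. Watanabe's criterion [5] allows singular models, but it concerns the Bayesian posterior.

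The closest results on stochastic gradient learning are upper bounds. Hardt, Recht and Singer [7] obtain a time-uniform bound of order $1/t$ for strongly convex losses. Zhu *et al.* [8] obtain such a bound for a class of nonconvex losses when noise is added to each step. Without the added noise, their nonconvex bound does not tend to zero with $t$. Chandramoorthy *et al.* [9] use mixing rates of operators attached to the training set, Dupuis *et al.* [10] use entropy methods, and Vary *et al.* [11] give bounds involving an effective dimension. Exact learning curves are available for special structures, such as linear models [12] and high-dimensional multi-index models [13]. To our knowledge, neither a complete expansion nor a criterion with the accuracy of (14) and (15) has been established for general nonconvex losses.

Several tools are borrowed. Expansion (4) is the perturbation series for Markov chains [16], organized as a von Mises expansion [15]. Allowing a loss of regularity at each order is an idea from linear response theory [17], [18]. Standard perturbation bounds [19] do not suffice here, since (3) is not a contraction estimate and the resampling kernel may be singular with respect to the on-line kernel. Lemmas 2 and 3 take their place. The small-$\varepsilon$ calculation uses the Poisson equation, as in [20]. Criterion (13) applies the out-of-bag principle [21], [22] to the last $K$ steps, with the difference that the evaluated examples have already been used for learning. The comparison of reused with fresh examples was studied experimentally in [23].

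The results have limits. The parameter set is compact and the loss is smooth. The constants in Theorems 1 and 2 may be very large when on-line learning converges slowly. Lemma 1 does not cover weight decay toward the origin of a multilayer perceptron, where its matrix is singular. Finally, the criterion corrects the bias only. The fluctuation of order $t^{-1/2}$ in the training error, emphasized in [1], remains.

## VI. Conclusion

We expanded the difference between the generalization and training errors of resampling learning to all orders, without a quadratic approximation of the loss. At a finite learning coefficient, the effective number of parameters is the sum (10), which tends to $\operatorname{tr}(GQ^{-1})$ in the regular limit. When on-line learning mixes, omitting the most recently presented examples from the training error removes the whole expansion.

## Appendix

### A. Proof of Lemma 1

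We may take $L(z)=C(1+y^2)$, which has an exponential moment. Put $\beta=1-\varepsilon\lambda\in(0,1)$ and $\eta=y-f(\mathbf x,\theta)$. Before projection, the updated parameter is

$$\theta_c+\beta(\theta-\theta_c)+\varepsilon\eta\nabla f(\mathbf x,\theta).$$

Given $\mathbf x$ and $\theta$, the density of $\eta$ on $[-1,1]$ is at least a constant $c_0>0$.

Projection does not increase the distance to $\theta_c$. Hence, for any $r>0$, a fixed number of steps with sufficiently small $|\eta|$ brings every initial value within distance $r$ of $\theta_c$. This event has probability bounded below uniformly in the initial value.

Choose $\mathbf x_1,\dots,\mathbf x_m$ in the support of the input distribution such that the vectors $\nabla f(\mathbf x_i,\theta_c)$ form a basis. Consider the parameter after $m$ steps as a function of $(\eta_1,\dots,\eta_m)$. With these inputs, initial value $\theta_c$ and all $\eta_i=0$, the projection is locally inactive. The partial derivatives there are

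$$\varepsilon\beta^{m-i}\nabla f(\mathbf x_i,\theta_c),\qquad i=1,\dots,m,$$

and they are linearly independent.

The inverse function theorem with parameters gives $r>0$, neighborhoods $X_i$ of $\mathbf x_i$ and a ball $B$ with the following property. For $|\theta-\theta_c|\le r$ and inputs in the $X_i$, the function maps an open subset of $[-1,1]^m$ diffeomorphically onto $B$, with uniformly bounded Jacobian. The joint distribution of the inputs and residuals dominates $\prod_i c_0\,q(d\mathbf x_i)\,d\eta_i$ for $|\eta_i|\le1$, and each $X_i$ has positive probability. So, for these $\theta$, the distribution $P^m(\theta,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $B$.

Combining the two stages, we find $k$ and a nonzero measure $\nu$ with $P^k(\theta,\cdot)\ge\nu$ for all $\theta\in\Theta$. This is Doeblin's condition, which implies uniform geometric convergence in total variation [24, Ch. 16]. □

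### B. Proof of Lemma 2

The map $F_z$ has Lipschitz constant at most $1+\varepsilon L(z)$. With $\Lambda=1+\varepsilon E_zL(z)$, it follows for every $a\in(0,1]$ that

$$\|\Delta_zg\|_a\le CL(z)\|g\|_a,\qquad [P^kg]_a\le\Lambda^k[g]_a.\tag{18}$$

By (3) and Kantorovich duality, $P^k(\theta,\cdot)$ and $\Pi(\theta,\cdot)$ can be coupled at mean distance at most $C_0\rho^k$. Jensen's inequality gives $\|N_kg\|\le(C_0\rho^k)^a[g]_a$. Therefore $g_k=P^kg-P^{k+1}g$ satisfies

$$\|g_k\|\le C\rho^{ak}[g]_a,\qquad [g_k]_a\le C\Lambda^k[g]_a.$$

For $0<u<1$, we have $[g_k]_{ua}\le(2\|g_k\|)^{1-u}[g_k]_a^u$. Choose $u$ so small that $\kappa=\rho^{a(1-u)}\Lambda^u<1$. Since $N_kg=\sum_{i\ge k}g_i$ and $\Pi g=g-N_0g$, we obtain

$$\|N_kg\|_{ua}\le C\kappa^k\|g\|_a,\qquad \|\Pi g\|_{ua}\le C\|g\|_a.\tag{19}$$

Apply (19) and the first inequality of (18) alternately, starting from $a=1$. At most $R+1$ applications of (19) occur. Taking the smallest exponent and the largest $\kappa$ proves (6).

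If on-line learning mixes, then $\Pi g$ is constant and $\Delta_z\Pi=0$. This proves (5) in that case, together with the last assertion of the lemma.

In general, (5) follows by expanding each $P^{k_i}=N_{k_i}+\Pi$, once we show that every product containing two factors $\Pi$ vanishes. By approximation, $P^kg\to\Pi g$ uniformly for every continuous $g$. Thus $\Pi g$ is continuous and $P\Pi=\Pi P=\Pi$.

Take a dense sequence $\theta^{(i)}$ in $\Theta$. The measure $\mu=\sum_{i\ge1}2^{-i}\Pi(\theta^{(i)},\cdot)$ is invariant under $P$. Let $\Gamma$ be its support, and let $\mathcal I$ be the space of continuous functions vanishing on $\Gamma$. For $g\in\mathcal I$, the function $\Pi g$ vanishes at every $\theta^{(i)}$, so $\Pi\mathcal I=\{0\}$.

Invariance gives $\int E_z\operatorname{dist}(F_z(\theta),\Gamma)\,\mu(d\theta)=0$. By continuity, $F_z(\Gamma)\subset\Gamma$ for almost every $z$. Hence $\Delta_z$ and $N_k$ preserve $\mathcal I$.

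For $h=\Pi g$ we have $Ph=h$, and so

$$\int E_z(T_zh-h)^2\,d\mu=\int\{P(h^2)-h^2\}\,d\mu=0.$$

Thus $\Delta_z\Pi g\in\mathcal I$ for almost every $z$. The null set can be chosen independently of $g$, because $C(\Theta)$ is separable.

In a product with at least two factors $\Pi$, the rightmost one and the $\Delta$ on its left produce an element of $\mathcal I$. The subsequent factors keep it in $\mathcal I$ until the next $\Pi$ annihilates it. □

### C. Proof of Lemma 3

Let $p$ be even and put $v=sp/2$. Expand $V(\theta)^p$ as a sum over arrays of $2v$ indices. If some index occurs exactly once, the corresponding term has mean zero by degeneracy. Every other array uses at most $v$ distinct indices. For $v\le t$, the number of these arrays is at most

$$\binom tv v^{2v}\le(etv)^v.$$

For $v>t$, the last bound exceeds the total number $t^{2v}$ of arrays. This proves (c).

Under the assumption of (a), Hölder's inequality bounds the mean of each surviving product by $(2M)^pE_z\ell(z)^{sp}$. The same argument applies to increments in $\theta$. Hence

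$$\langle V(\theta)^p\rangle^{1/p}\le CMt^{-s/2},\qquad \langle|V(\theta)-V(\theta')|^p\rangle^{1/p}\le CMt^{-s/2}|\theta-\theta'|^a.$$

We now use Kolmogorov's chaining argument. Take $2^{-l}$-nets of $\Theta$ with at most $C2^{lm}$ points, and join each point to a nearest point of the preceding net. The largest increment at level $l$ has $L^p$ norm at most $CMt^{-s/2}2^{l(m/p-a)}$. For $p>m/a$ these bounds are summable. Since $V$ is continuous, (a) follows.

For (b), group the indices in (7) by their pattern of equalities. A pattern with a singleton contributes zero. Any other pattern has $r$ classes with $1\le r\le s/2$. It contributes $t^{-s}t(t-1)\cdots(t-r+1)$ times an average of $h$ that is independent of $t$ and bounded by $CM$. Expanding these polynomials proves (b). □

### D. Proof of Lemma 4

Let $U$ be the function whose oscillation appears in (8), and insert (4) with $n=K$. In a term $H_kg$, average first over the indices at positions not occupied by a $\Delta$. The result has the form (7), with nonrandom weights in $[0,2]$. By Lemma 2, replacing $H_k$ by $H_k^\circ$ changes it only by a constant function.

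There are at most $K^j$ terms with $j$ factors $\Delta$. By (6) and Lemma 3(a), the terms with $j<R$ therefore contribute at most $CK^R\kappa^K$ to $\langle\operatorname{osc}U\rangle$.

In a remainder term, fix the indices of the leading factors $T$. These factors do not increase the supremum norm, whatever the examples are. Averaging over the other indices gives a statistic (7) of order $R$. By Lemmas 2 and 3(a), its mean supremum norm is at most $C\kappa^{|k|}t^{-R/2}$. Averaging over the fixed indices and summing over $k$ gives $Ct^{-R/2}$. Taking $R\ge2A$ proves the first assertion.

For the second, take $R=K+1$, so that there is no remainder. There are $\binom Kj$ terms with $j$ factors $\Delta$. Mixing in total variation gives

$$\|H_k^\circ g\|\le M_j:=C_0(2C_0)^j\rho^{K-j}.$$

By the exponential Markov inequality, there is a constant $\Lambda_1>1$ such that

$$\frac1t\sum_i(1+\varepsilon L(z_i))\le\Lambda_1$$

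with probability at least $1-e^{-t}$. On this event $[U]_1\le2\Lambda_1^K$, and in every case $\operatorname{osc}U\le4$. Take a nonrandom $(\rho/\Lambda_1)^K$-net $\mathcal N$ of $\Theta$ with at most $e^{bK}$ points, where $b$ is a constant. Then

$$\langle\operatorname{osc}U\rangle\le\langle\operatorname{osc}_{\mathcal N}U\rangle+4\rho^K+4e^{-t}.$$

For a term $V$ with $j\ge1$ factors $\Delta$, apply Lemma 3(c) with $p=2\lceil K/j\rceil$. Since $2K\le pj\le4K$,

$$\Bigl\langle\max_{\mathcal N}|V|\Bigr\rangle\le e^{bK/p}\,2M_j\Bigl(\frac{2eK}t\Bigr)^{j/2}\le2M_j\Bigl(\frac{2e^{1+b}K}t\Bigr)^{j/2}.$$

The last bound also holds for $j=0$. Summing by the binomial theorem yields

$$\Omega(K,t)\le4C_0\bigl(\rho+C_1\sqrt{K/t}\bigr)^K+4\rho^K+4e^{-t},\qquad C_1=2C_0\sqrt{2e^{1+b}}.$$

This proves the assertion for $K\le c_1t$, where $C_1\sqrt{c_1}\le(1-\rho)/2$.

Finally, $\Omega(K,t)$ is nonincreasing in $K$. Indeed, we may fix $i_1$ in (8) and use $\operatorname{osc}T_zg\le\operatorname{osc}g$. For $K>c_1t$, the bound at $\lfloor c_1t\rfloor$ therefore applies. The finitely many $t$ with $c_1t<1$ are covered by $\Omega\le4$. □

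### E. Proof of Theorem 1

Given the training set, let $w_0,w_1,\dots,w_n$ be independent draws from $q^*$. The conditional mean of $e_{w_0}$ is $D(q,\cdot)-D(q^*,\cdot)$. Consequently, the conditional mean of $D(q,\theta_n)-D(q^*,\theta_n)$ is $B_n(\theta_0)$, where

$$B_n=E[\,T_{w_1}\cdots T_{w_n}e_{w_0}\mid z_1,\dots,z_t\,].$$

Choose $R\ge\max(2J+1,2A)$. Identity (4) gives

$$B_n=\sum_{j=0}^{R-1}V_{j,n}+\mathcal R_n.\tag{20}$$

Here $V_{j,n}$ is the statistic (7) of order $j+1$, with $\omega\equiv1$ and kernel

$$h_{j,n}(v_0,\dots,v_j)=\sum_{|k|=n-j}H_k(v_1,\dots,v_j)\,e_{v_0}.$$

This kernel is degenerate in $v_0$ as well, because $E_ze_z=0$.

The operator $H_k^l$ does not depend on $k_l$. Its sum over $|k|=n-j$ is thus a partial sum of a series in the other $j$ indices, and (6) makes this series absolutely convergent. The terms $H_k^\circ$ contribute $O(n^j\kappa^n)$. Hence there is a degenerate kernel $h_{j,\infty}$ with

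$$\|h_{j,n}\|_a\le C\prod_{i=0}^jL(v_i),\qquad \|h_{j,n}-h_{j,\infty}\|_a\le o(1)\prod_{i=0}^jL(v_i).\tag{21}$$

In the remainder, the leading factors $T$ do not increase the supremum norm. Apply Lemma 3(a) to the kernels $H_{(k,0)}e_{v_0}$, which have order $R+1$. Their bounds (6), summed over $|k|\le n-R$, total at most $Cn$. If on-line learning mixes, the terms with $l<R$ are absent, and the total is at most $C$. Thus

$$\langle\|\mathcal R_n\|\rangle\le\begin{cases}Cn\,t^{-(R+1)/2}&\text{if on-line learning settles,}\\ C\,t^{-(R+1)/2}&\text{if it mixes.}\end{cases}\tag{22}$$

By Lemma 3(b) and (21), each $\langle V_{j,n}(\theta_0)\rangle$ is a polynomial in $1/t$ whose coefficients are uniformly bounded and converge as $n\to\infty$. Only terms with $j+1\le2l$ contribute to $t^{-l}$. Define $b_l(n)$ as the sum of their coefficients, which is independent of $R\ge2l$. Then (20) and (22) give (11), without the term $nt^{-A}$ in the mixing case.

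The coefficient of $1/t$ comes from $j=1$ alone. Using $E_ze_z=0$, we get

$$b_1(n)=E_zh_{1,n}(z,z)(\theta_0)=\sum_{i=1}^nP^{i-1}E_z[T_zP^{n-i}e_z](\theta_0).$$

The $i$th term is $\langle e_{\zeta_i}(\vartheta_n)\rangle$, so $b_1(n)=m_n$.

Now suppose that on-line learning mixes, and let $\tilde\pi$ be the chosen stationary distribution. For every $n$, stationarity gives

$$\langle D(q,\tilde\theta)-D(q^*,\tilde\theta)\rangle=\langle\tilde\pi B_n\rangle.$$

By (21) and Lemma 3(a), $\langle\|V_{j,n}-V_{j,\infty}\|\rangle\to0$. By Lemma 2, $V_{j,\infty}$ is constant on $\Theta$, so its integral does not depend on $\tilde\pi$. Integrate (20) against $\tilde\pi$, average, and let $n\to\infty$. With (22), this proves the expansion with coefficients $b_j(\infty)$. Its first coefficient is

$$b_1(\infty)=\sum_{k\ge0}\pi E_z[\Delta_zN_ke_z]=\sum_{k\ge0}\pi E_z[T_zP^ke_z]=m^*,\tag{23}$$

and the series converges absolutely by (3). □

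### F. Proof of Theorem 2

For $i=(i_1,\dots,i_K)$, let $S(i)$ be the set of its entries. For $l=1,\dots,t$, put

$$\omega_l(i)=\frac{t\,\mathbf 1\{l\notin S(i)\}}{t-|S(i)|},\qquad U_l=t^{-K}\sum_i\omega_l(i)\,T_{z_{i_1}}\cdots T_{z_{i_K}}e_{z_l}.$$

Since $K\le t/2$, the weights lie in $[0,2]$. The last $K$ indices are independent of the training set and of $\theta_{n-K}$. Hence

$$\langle D(q,\theta_n)-\mathrm{NIC}_K\rangle=\Bigl\langle\frac1{t-|S|}\sum_{l\notin S}e_{z_l}(\theta_n)\Bigr\rangle=\frac1t\sum_{l=1}^t\langle U_l(\theta_{n-K})\rangle.$$

The operator applied to $e_{z_l}$ in $U_l$ does not involve $z_l$, because $\omega_l$ vanishes whenever $l$ occurs in $i$. It follows that $\langle U_l(\theta)\rangle=0$ for every nonrandom $\theta$. It also follows that (8) can be applied conditionally on $z_l$. Therefore

$$|\langle U_l(\theta_{n-K})\rangle|\le\langle\operatorname{osc}U_l\rangle\le E_z\|e_z\|_1\,\Omega(K,t).$$

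Lemma 4 now gives (14) and (15). □

### G. Proof of Theorem 3

In this proof all constants are independent of $\varepsilon$, and $D$ stands for $D(q,\cdot)$. By convexity of $\Theta$, the projection is inactive for $\varepsilon\le\varepsilon_0$. Convexity also gives $\theta_{\rm opt}-\varepsilon\nabla D(\theta_{\rm opt})\in\Theta$ for these $\varepsilon$, which forces $\nabla D(\theta_{\rm opt})=0$.

Let $a_i(g)$ be the supremum over $\Theta$ of the norm of $\nabla^ig$ as a multilinear form, and put $|g|_r=\sum_{i=1}^ra_i(g)$. For a unit vector $v$,

$$|(I-\varepsilon\nabla\nabla d)v|\le1-\varepsilon v^T(\nabla\nabla d)v+\tfrac12\varepsilon^2L^2.$$

For $1\le i\le4$ and small $\varepsilon$, the $i$th moment of the left side is therefore at most $1-\varepsilon\lambda_0/2$. The derivatives of $F_z$ of orders two to four are $O(\varepsilon L(z))$. The chain rule and Hölder's inequality give

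$$a_i(Pg)\le(1-\varepsilon\lambda_0/2)\,a_i(g)+C\varepsilon\sum_{1\le l<i}a_l(g).$$

For a sufficiently small constant $u>0$, the operator $P$ thus contracts the seminorm $\sum_{i\le r}u^ia_i$ by the factor $1-\varepsilon\lambda_0/4$. Hence

$$|P^kg|_r\le Ce^{-c\varepsilon k}|g|_r,\qquad1\le r\le4.\tag{24}$$

A stationary distribution $\pi$ exists by compactness and continuity, and $\|P^kg-\pi g\|\le\operatorname{osc}P^kg$. The case $r=1$ of (24), extended to Lipschitz functions by smoothing, proves mixing.

Taylor's formula with integral remainder, differentiated in $\theta$, gives

$$\|\Delta_zg\|_{C^r}\le C\varepsilon L(z)^C|g|_{r+1},\qquad 0\le r\le3,\tag{25}$$

$$\|T_zg-g+\varepsilon\nabla d(z,\cdot)\cdot\nabla g\|_{C^r}\le C\varepsilon^2L(z)^C|g|_{r+2},\qquad r=0,1.\tag{26}$$

By (24) and (25), for $1\le j\le3$,

$$\|H_k(v_1,\dots,v_j)e_{v_0}\|_1\le C\varepsilon^je^{-c\varepsilon(k_0+\dots+k_{j-1})}\prod_{i=0}^jL(v_i)^C.$$

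The sum of $\varepsilon^je^{-c\varepsilon(k_0+\dots+k_{j-1})}$ over $k_0,\dots,k_{j-1}$ is bounded independently of $\varepsilon$. Use these bounds in Appendix E with $R=3$. The term $j=0$ has mean zero, the term $j=1$ gives $m^*/t$, and both the term $j=2$ and the remainder contribute $O(t^{-2})$ uniformly in $\varepsilon$. This proves the first part of (16).

Put $Wg=\varepsilon\sum_{k\ge0}N_kg$. Then $|Wg|_r\le C|g|_r$ by (24). By (26),

$$g-\pi g=\varepsilon^{-1}(I-P)Wg=\nabla D\cdot\nabla Wg+O(\varepsilon|g|_{r+2})\quad\text{in }C^r,\qquad r=0,1.$$

Evaluating this relation and its gradient at $\theta_{\rm opt}$ gives

$$\pi g=g(\theta_{\rm opt})+O(\varepsilon|g|_2),\qquad \nabla Wg(\theta_{\rm opt})=Q^{-1}\nabla g(\theta_{\rm opt})+O(\varepsilon|g|_3).\tag{27}$$

From (23) and (26),

$$m^*=\varepsilon^{-1}\pi E_z[\Delta_zWe_z]=\pi\varphi+O(\varepsilon),\qquad \varphi=E_z[\nabla e_z\cdot\nabla We_z].$$

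Since $|\varphi|_2\le C$, the two relations (27) yield

$$m^*=E_z\bigl[\nabla e_z(\theta_{\rm opt})^TQ^{-1}\nabla e_z(\theta_{\rm opt})\bigr]+O(\varepsilon)=\operatorname{tr}(GQ^{-1})+O(\varepsilon).\qquad□$$

### H. Calculation of the Examples

For (17), put $u=x^2$. Then $G=5/2$, $Q=3/2$ and

$$F_z(\theta)=(1-\varepsilon u)\theta+\varepsilon u\eta,\qquad e_z(\theta)=\tfrac12\bigl(\tfrac32-u\bigr)(1+\theta^2)+u\eta\theta.$$

The maps contract, so on-line learning mixes. The distribution $\pi$ has mean zero and variance $\sigma^2=5\varepsilon/(6-5\varepsilon)$. Put

$$\gamma=E(1-\varepsilon u)^2=1-\tfrac12\varepsilon(6-5\varepsilon),\qquad \psi(u)=(1-\varepsilon u)^2\sigma^2+\varepsilon^2u^2.$$

If $\vartheta_0\sim\pi$ and the first example has values $(u,\eta)$, then

$$E[\vartheta_k\mid\zeta_1]=(1-\tfrac32\varepsilon)^{k-1}\varepsilon u\eta,\qquad E[\vartheta_k^2\mid\zeta_1]=\sigma^2+\gamma^{k-1}(\psi(u)-\sigma^2).$$

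Summing (10) gives

$$m^*=\frac53-\frac{\operatorname{Cov}(u,\psi(u))}{2(1-\gamma)}.$$

The covariance equals $(\psi(2)-\psi(1))/4=2\varepsilon^2/(6-5\varepsilon)$, which proves (17).

For the second example, take $\Theta=[0,1]$, $\varepsilon=1$ and $d(z,\theta)=z\theta^2/2$, where $z$ equals $-1$ or $1/2$ with equal probabilities. The two maps are $\min(1,2\theta)$ and $\theta/2$. From $\vartheta_0=1$, the process $-\log_2\vartheta_k$ is a symmetric random walk reflected at zero, so $\vartheta_k\to0$ in probability. The convergence is uniform in the initial value because the maps are monotone. The limit is concentrated at zero, and (10) gives $m^*=0$.

Let $\nu$ be the fraction of training examples equal to $-1$, and start resampling learning at $1$. If $\nu\le1/2$, the limit is again zero. If $\nu>1/2$, the reflected walk has a geometric limiting distribution with ratio $(1-\nu)/\nu$, and the mean of $\tilde\theta^2$ is $4(2\nu-1)/(5\nu-1)$. Since $D(q,\theta)-D(q^*,\theta)=\frac34(\nu-\frac12)\theta^2$, the bias is

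$$\Bigl\langle\frac{6(\nu-\frac12)^2}{5\nu-1}\,\mathbf 1\{\nu>\tfrac12\}\Bigr\rangle=\frac1{2t}+O(t^{-3/2}).$$

Here we used $\langle(\nu-\frac12)_+^2\rangle=1/(8t)$ and $\langle|\nu-\frac12|^3\rangle=O(t^{-3/2})$. □
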